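# The Sample Complexity of Data-driven Joint Pricing and Inventory Control

Claude

*Autonomous unpublished manuscript*

Subject classifications: dynamic programming; inventory/production: pricing, sampling-based approximation; statistics: minimax bounds

Area of review: revenue management

## 1. Abstract

We determine, up to logarithmic factors, how many samples are needed to compute a near-optimal pricing and ordering policy when demand and profit are accessible only through a black box. Consider $T$ periods, a set $X$ of inventory levels spanning an interval of length $W$, demand noise of range $\lambda$, a concave $\kappa$-Lipschitz profit, and a small error tolerance $\delta$. The minimax number of samples is
$$\tilde\Theta\left(\frac{T^4\kappa^2\lambda\min\{W,T\lambda\}}{\delta^2}\;\min\left\{|X|,\sqrt{\frac{T\kappa W}{\delta}}\right\}\right).$$
This improves the bound $\tilde O(|X|T^5\kappa^2\lambda^2/\delta^2)$ of Truong and Roundy in both the horizon and the number of states. It also covers continuous inventory.

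## 2. Introduction

A seller who sets prices and orders stock needs a different price for each inventory level. When the response of demand to price is unknown, this whole schedule must be learned by experiment. An error about demand is also costly for a long time, because unsold stock is carried forward. We ask how many experiments these two effects make necessary.

Truong and Roundy gave a non-parametric answer. For integer inventory levels, their ICP Algorithm maximizes over the price separately at each level and in each period. With probability $1-p$ it finds a $\delta$-optimal policy, using
$$O\left(\frac{|X|T^5\kappa^2\lambda^2}{\delta^2}\log\frac{\bar rT\kappa}{\delta}\,\log\frac{\bar rT\kappa|X|}{p\delta}\right)\tag{1}$$
samples, where $\bar r$ is the largest price (their Theorem 5).

We work with the same concavity, Lipschitz and bounded-noise assumptions. Put
$$N_0=\frac{T^4\kappa^2\lambda\min\{W,T\lambda\}}{\delta^2},\qquad K=\sqrt{\frac{T\kappa W}{\delta}}.$$
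Theorem 2 shows that $\tilde O(N_0\min\{|X|,K\})$ samples suffice. Theorem 3 shows that $\Omega(N_0\min\{|X|,K\})$ are necessary. Three consequences stand out.

* For a fixed finite state space, the horizon exponent falls from $5$ to $4$.
* The factor $|X|$ is capped at $K$. For integer inventory, $K$ grows only as $\sqrt{|X|}$.
* For continuous inventory, where (1) gives no bound, the optimal rate at fixed $W,\lambda,\kappa$ is $T^{9/2}\delta^{-5/2}$.

Most later work on sample complexity fixes the price. Levi, Roundy and Shmoys (2007), Cheung and Simchi-Levi (2019) and Halman (2020) give relative-error schemes. For additive error and known linear costs, the rate is $T^3/\delta^2$, by the upper bound of Xie, Ma and Xin (2024) and the lower bound of Qin, Simchi-Levi and Zhu (2026).

With pricing, Qin, Simchi-Levi and Wang (2022) prove sample bounds when the demand curve is a nonnegative combination of known candidates or is generalized linear. The present model has no such structure, and the entire shape of the demand distribution may change with the price. Another literature studies online regret in stationary systems; see Chen, Chao and Ahn (2019) and Zhang, Wang and Luo (2026). Sharper one-dimensional optimizers, such as that of Carpentier et al. (2026), affect only the logarithms in (1). We know of no earlier improvement of its polynomial factors and no matching lower bound.

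Two results drive our upper bound. First, a *relative* error $\theta$ in expected sales costs only $O(\theta T\kappa W)$ over the whole horizon. Adding up worst-case errors period by period would give $O(\theta T^2\kappa W)$. Second, expected sales can be learned at all prices and all stock levels at a cost proportional to $\theta^{-5/2}$, the exponent for a single concave curve. We credit the general techniques behind these results where they are used.

Section 3 states the model, and Section 4 gives two search subroutines. Section 5 learns expected sales. Section 6 computes the policy, and Section 7 establishes the lower bound. Section 8 concludes. Longer proofs are in the Appendix.

## 3. The Model

The set $X$ is either $[0,W]$ or the lattice $\{0,1,\dots,W\}$. In the first case $|X|=\infty$. In period $t$ the seller observes the inventory $x_t\le W$, orders up to a level $y_t\in X$ with $y_t\ge x_t$, and chooses a price $r_t\in[0,\bar r]$. Demand is $D_t(r_t,\xi_t)\ge0$, profit is $f_t(y_t,r_t,D_t)$, and $x_{t+1}=y_t-D_t$. The $\xi_t$ are independent, and we often omit them.

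**Assumption 1.** For each $\xi_t$, demand is concave and $\kappa_d$-Lipschitz in $r$. For each $t$ and $r$, it lies almost surely in an interval of length $\lambda\le W$.

**Assumption 2.** For each $\xi_t$, the function $f_t(y,r,D_t(r,\xi_t))$ is concave on $[0,W]\times[0,\bar r]$. The function $f_t$ is $\kappa$-Lipschitz in each argument.

A function on $X$ is always extended to $(-\infty,W]$ by linear interpolation, and as a constant to the left of $0$. On the lattice, this amounts to rounding a fractional inventory at random without bias. With $\varphi_t(y,r)=E f_t(y,r,D_t(r))$, the dynamic program is
$$g_t(y,r)=\varphi_t(y,r)+Ev_{t+1}(y-D_t(r)),\qquad v_t(x)=\max_{y\in X,\;y\ge x,\;r}g_t(y,r)\quad(x\in X),$$
with $v_{T+1}=0$. The usual backward induction shows that $g_t$ is concave and that $v_t$ is concave, nonincreasing and $T\kappa$-Lipschitz. It is optimal to order up to $\max\{x,y_t^*\}$ for some $y_t^*\in X$.

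One *sample* is a query $(t,y,r)$ with $y\in X$, answered by an independent draw of the demand and the resulting profit. Queries may be adaptive. Let $v_t^\pi$ denote the expected profit-to-go of a policy $\pi$. An algorithm is $(\delta,p)$-PAC if, with probability at least $1-p$, its policy satisfies $v_1^\pi\ge v_1-\delta$ on all of $X$.

This formulation makes explicit some conventions of Truong and Roundy. Their algorithm evaluates a piecewise-linear continuation value at $y-D_t$, including at the top of $X$. It therefore observes demand, interpolates, and needs demand to be nonnegative. They keep all inventory positions in $X$, so $\lambda\le W$ loses nothing. Their constant $\kappa$ is at least ours.

Throughout, we assume $0<\delta\le T\kappa\lambda$. Since $\lambda$ is only an upper bound, tolerances up to $T\kappa W$ are covered by enlarging it. Sections 4–6 use
$$\theta=\frac{\delta}{106\,T\kappa W},\qquad \varepsilon=\theta\kappa W,\qquad w=\frac WT,\qquad \psi(x)=\min\{x,x^2\},$$
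$$L=\log\frac{2T^2(1+\kappa_d)\kappa(\bar r+W)}{p\delta},\qquad n_*=\frac{\psi(T\lambda/W)}{\theta^2}=\frac{106^2N_0}{T}.$$
Our assumptions give
$$1\le(\kappa\lambda/\varepsilon)^2\le n_*/T,\qquad 1\le\sqrt{W/\lambda}\le K.\tag{2}$$

## 4. Approximating and Maximizing a Concave Function: Two Subroutines

We begin with the sample size needed for a mixed relative and absolute error.

**Lemma 1.** *Let $Z\ge0$ lie in an interval of length $A$, and let $\eta\in(0,1]$ and $\omega>0$. With probability at least $1-p_0$, the mean of $\lceil3\eta^{-2}\psi(A/\omega)\log(2/p_0)\rceil$ independent copies of $Z$ is within $\eta(EZ+\omega)$ of $EZ$.*

All sample means below use a common $p_0$ with $\log(1/p_0)=O(L)$, fixed in the proof of Theorem 2. A run is *accurate* if every sample mean meets its stated tolerance.

For an interval $J=[a,b]$, let $cJ$ be the concentric interval $c$ times as long. Define the *defect*
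$$\operatorname{def}(F,J)=F\Big(\frac{a+b}2\Big)-\frac{F(a)+F(b)}2.$$
We use three elementary facts about a concave function $F$.

* **(C1)** The defect equals $\frac12\int_J\operatorname{dist}(z,\partial J)\,(-F'')(dz)$. It is therefore nonnegative, monotone under inclusion of intervals, and at most $|J|/4$ times the drop in slope inside $J$. On $J$, $F$ exceeds its chord by at most twice the defect.
* **(C2)** If $F\ge0$ on $3J$, then $F(r)\le2F(r')$ and $|F'(r)|\le F(r)/|J|$ for $r,r'\in J$.
* **(C3)** Suppose $F$ has oscillation at most $\Gamma$ on an interval of length $l$. Moving a distance $d$ toward the farther endpoint lowers $F$ by at most $2d\Gamma/l$.

The first subroutine is adaptive bisection. It is in the tradition of sandwich algorithms (Rote 1992) and their noisy counterpart (Simchowitz et al. 2018).

**Refinement Subroutine**

**Input:** A partition of an interval into dyadic cells, a tolerance $u$, and a way to obtain estimates $\hat F(r)$ within $u$ of a function $F(r)$.

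**Output:** A finer partition, with estimates at its breakpoints.

**Subroutine:** While some cell has $\operatorname{def}(\hat F,J)>3u$, bisect it. Estimate each point only once.

**Lemma 2.** *Every bisected cell has $\operatorname{def}(F,J)>u$, and every final cell has $\operatorname{def}(F,J)\le5u$. Moreover, a concave $(A/|I|)$-Lipschitz function on $I$ has defect greater than $u$ on at most $3\sqrt{A/u}$ dyadic subintervals of $I$.*

Next, set
$$\Gamma=\kappa(1+\kappa_d)\bar r+4T\kappa W,\qquad k_0=\lceil\log_2(2\Gamma/\varepsilon)\rceil=O(L).$$
The *base cells* are the intervals $[2^{-k}\bar r,2^{1-k}\bar r]$ for $2\le k\le k_0$, together with their reflections about $\bar r/2$. Let $R$ be their union. Every base cell $I$ satisfies $3I\subset[0,\bar r]$.

The second subroutine is an interval search like those of Truong and Roundy and of Agarwal et al. (2011). Starting from the base cells lets it tolerate errors that vary with the price.

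**Price Search Subroutine**

**Input:** A concave $F$ on $R$ with oscillation at most $\Gamma$, accessed through estimates $\underline F(r)\in[F(r)-e(r),F(r)]$. We require $e(r)\le2e(r')$ whenever $r$ and $r'$ share a base cell.

**Output:** A price $\hat r$ and its estimate $\underline F(\hat r)$.

**Subroutine:**

1. Start with the base cells and estimate $F$ at their endpoints.
2. Repeat $k_0$ times: choose a current endpoint with the largest estimate, keep only the cells adjacent to it, bisect them, and estimate $F$ at the new points.
3. Return the best point estimated.

**Lemma 3.** *The search uses $O(L)$ estimates, and $\underline F(\hat r)\ge F(r)-6e(r)-\varepsilon$ for every $r\in R$.*

## 5. Learning Expected Sales: the Sales Surface Algorithm

Fix a period. In this section $D(r)$ denotes $\min\{D_t(r),W\}$, which still satisfies Assumption 1. We learn the expected sales
$$M(r,\tau)=E\min\{D(r),\tau\},\qquad r\in R,\quad\tau\ge0.$$

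Each stock level $\tau$ gives a concave curve in $r$, but different levels need different price grids. We therefore estimate differences between nearby levels. Fine differences are numerous, but their variances are small. This is the multilevel Monte Carlo principle (Heinrich 2001, Giles 2008). Zhang, Wang and Luo (2026) also share observations across stock levels by writing sales as a sum of layers.

**Multilevel Subroutine**

**Input:** An interval $J$; a random concave function $Y:3J\to[0,\Lambda]$ that can be sampled at chosen points; numbers $\omega\in(0,\Lambda]$ and $\alpha\in(0,1]$.

**Output:** An estimate $\hat A_\tau(r)$ of $A_\tau(r)=E\min\{Y(r),\tau\}$ for $r\in J$ and $\tau\ge0$.

**Subroutine:** Put $H=\lceil\log_2(2\Lambda/(\alpha\omega))\rceil$, $\eta=\alpha/(66H^2)$ and $\mathcal Z=\{j\Lambda2^{-H}:0\le j<2^H\}$. The *parent* $z'$ of a nonzero $z\in\mathcal Z$ is obtained by changing the last nonzero binary digit of $j$ to zero.

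1. From one batch at the midpoint $c$ of $J$, estimate every $A_z(c)$ within $(A_z(c)+\omega)/2$. Let $\beta_z$ be the estimate plus $\omega$.
2. Set $\mathcal P_0=\{J\}$. For nonzero $z$ in increasing order, obtain $\mathcal P_z$ by refining $\mathcal P_{z'}$ for the function $G_z=A_z-A_{z'}$, with tolerance $u_z=\eta\beta_z$. Estimate $G_z(r)$ within $\frac\eta4(G_z(r)+\omega)$ from fresh samples of $\min\{Y(r),z\}-\min\{Y(r),z'\}$.
3. Let $\hat G_z$ interpolate these estimates linearly on $\mathcal P_z$. Set $\hat A_0=0$ and $\hat A_z=\hat A_{z'}+\hat G_z$. For general $\tau$, use the largest $z\in\mathcal Z$ with $z\le\tau$.

**Lemma 4.** *In an accurate run, $|\hat A_\tau(r)-A_\tau(r)|\le\alpha(A_\tau(r)+\omega)$ for all $r\in J$ and $\tau\ge0$. The subroutine uses $O(\alpha^{-5/2}(\Lambda/\omega)H^7L)$ samples.*

Demand may range over all of $[0,W]$ as the price varies, although its noise has range only $\lambda$. To pay only for the noise, we first subtract a piecewise-linear trend.

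**Sales Surface Algorithm**

**Input:** Sample access to $D$.

**Output:** A lower estimate $\underline M$ of $M$.

**Algorithm:**

1. Start with the base cells. For a cell $J$, draw one demand at each endpoint and at the midpoint of $3J$. If these three observations have defect greater than $3\lambda$, bisect $J$ and repeat. Call the final cells *blocks*.
2. For a block $J$, let $\ell_J$ be the affine function that equals $(\text{observed demand}-\lambda)_+$ at both endpoints of $3J$. Put $w_J=w+\min_J\ell_J$.
3. Run the Multilevel Subroutine on $Y=D-\ell_J$ with $\Lambda=12\lambda$. If $w_J\le\Lambda$, use $(\omega,\alpha)=(w_J,\theta)$. Otherwise use $\omega=\Lambda$ and $\alpha=\min\{1,\theta w_J/(2\Lambda)\}$.
4. For $r\in J$, set $\hat M(r,\tau)=\tau$ if $\tau\le\ell_J(r)$, and $\hat M(r,\tau)=\ell_J(r)+\hat A_{\tau-\ell_J(r)}(r)$ otherwise. Return $\underline M=(\hat M-\theta w)_+/(1+\theta)$.

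**Lemma 5.** *Almost surely, $0\le D-\ell_J\le12\lambda$ on $3J$ for every block $J$. A base cell $I$ contains $O(1+\sqrt{m_I/\lambda})$ blocks, where $m_I$ is the mean of $D$ at the midpoint of $I$.*

**Theorem 1.** *In an accurate run, the Sales Surface Algorithm uses $O(Kn_*L^9)$ samples and returns $\underline M\ge0$ with*
$$M-2\theta(M+w)\le\underline M\le M\quad\text{on }R\times[0,\infty).$$

## 6. Multi-Period Pricing and Ordering

We now work backward through the horizon, keeping a lower bound $\hat v_t$ on the profit of the policy being built. Each $\hat v_t$ is piecewise linear, concave, nonincreasing and $2T\kappa$-Lipschitz. Hence we can write
$$\hat v_{t+1}(x)=\hat v_{t+1}(0)-\sum_j\mu_j(x-z_j)_+,\qquad z_j\in[0,W),\quad\mu_j\ge0,\quad\sum_j\mu_j\le2T\kappa.$$
Define
$$B(y,r)=E\hat v_{t+1}(y-D_t(r))-\hat v_{t+1}(y)=\sum_j\mu_jM\big(r,(y-z_j)_+\big),$$
$$\hat g(y,r)=\varphi_t(y,r)+\hat v_{t+1}(y)+B(y,r).$$
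The quantity $B\ge0$ is the future benefit of the stock that demand removes. It is concave in $r$, and $\hat g$ is jointly concave.

By Hoeffding's inequality, $O((\kappa\lambda/\varepsilon)^2L)$ samples give an estimate $\underline\varphi(y,r)\in[\varphi_t(y,r)-\varepsilon,\varphi_t(y,r)]$ with probability $1-p_0$.

**Policy Algorithm** (run for $t=T,\dots,1$, with $\hat v_{T+1}=0$)

**Input:** $\hat v_{t+1}$.

**Output:** $\hat v_t$ and the decision rule for period $t$.

**Algorithm:**

*Part I: Evaluating inventory levels.* To *evaluate* $y\in X$ means to run the Price Search Subroutine as specified below, and to record the returned price $r_y$ and estimate $V_y$.

1. If $|X|\le KL^7$, evaluate every $y\in X$ with $F=\hat g(y,\cdot)$. At each price, compute a sample mean $\hat B$ within $\theta(B+\kappa W)$ of $B$, and use
$$\underline F=\underline\varphi+\hat v_{t+1}(y)+\frac{\hat B-\varepsilon}{1+\theta}.$$
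2. Otherwise, proceed as follows.
   * Run the Sales Surface Algorithm. Let $\bar S$ be the largest convex function below $\tau_+-\underline M(r,\tau_+)$ on $R\times[-2W,2W]$.
   * Put $\underline g(y,r)=\varphi_t(y,r)+\hat v_{t+1}(0)-\sum_j\mu_j\bar S(r,y-z_j)$. A level $y$ is evaluated with $F=\underline g(y,\cdot)$, estimated by substituting $\underline\varphi$ for $\varphi_t$.
   * Run the Refinement Subroutine from the single cell $[0,W]$ with tolerance $7\varepsilon$, using $V_y$ as the estimate at $y$. If $y\notin X$, evaluate its two neighbors in $X$ and interpolate.

*Part II: Forming the policy.*

1. Let $\Phi$ be the least concave nonincreasing function on $[0,W]$ lying above the recorded points $(y,V_y)$. For $x\in X$, set
$$\hat v_t(x)=\min\{\Phi(x),\ \Phi(W)+2T\kappa(W-x)\}.\tag{3}$$
2. Let $y_t^\pi$ be the largest evaluated level that maximizes $V_y$. In state $x$, order up to $y=\max\{x,y_t^\pi\}$. Write $(y,\Phi(y))$ as a convex combination of two recorded points, and charge the same combination of their prices.

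Formula (3) preserves the four required properties of $\hat v_t$. In particular, its steepest slope occurs at $W$ and has magnitude at most $2T\kappa$.

The next lemma says that one stage loses no more than if demand were canceled with probability $12\theta$, apart from a small additive error.

**Lemma 6.** *In an accurate run, $V_y\le\hat g(y,r_y)$ for every evaluated $y$. For all $y\in X$ and $r\in[0,\bar r]$,*
$$\Phi(y)\ge\varphi_t(y,r)+12\theta\,\hat v_{t+1}(y)+(1-12\theta)E\hat v_{t+1}(y-D_t(r))-82\varepsilon.\tag{4}$$

Such cancellations can cost order $\theta T\kappa W$ in a single period. Their total cost over all periods is nevertheless of the same order. This plays the role that total-variance bounds play for general Markov decision processes (Azar, Munos and Kappen 2013). Put $k=12\theta/(1-12\theta)\le24\theta<1$ and
$$\underline v_t(x)=(1+k)v_t(x)-kv_t(W)-(T-t+1)(k\kappa W+82\varepsilon).$$

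**Lemma 7.** *If $\hat v_{t+1}\ge\underline v_{t+1}$ and (4) holds, then $\hat v_t\ge\underline v_t$.*

**Proof.** Fix $x\in X$ and an optimal decision $(y,r)$ at $x$. Note that $12\theta(1+k)=k$ and $(1-12\theta)(1+k)=1$. Hence (4) gives
$$\Phi(x)\ge\Phi(y)\ge v_t(x)+k\big[v_{t+1}(y)-v_{t+1}(W)\big]-(T-t)(k\kappa W+82\varepsilon)-82\varepsilon.$$
Since $v_{t+1}$ is concave and $D_t\ge0$,
$$v_{t+1}(y-D_t(r))-v_{t+1}(W-D_t(r))\le v_{t+1}(y)-v_{t+1}(W).$$
Charging the price $r$ at level $W$ therefore shows that
$$v_t(W)\ge g_t(W,r)\ge v_t(x)-\kappa W-\big[v_{t+1}(y)-v_{t+1}(W)\big].$$
Combining the first and last displays yields $\Phi(x)\ge\underline v_t(x)$. As $\underline v_t$ is $2T\kappa$-Lipschitz, it also lies below the second term in (3). □

We can now prove the main theorem.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\delta\le T\kappa\lambda$ and $0<p<1$. With probability at least $1-p$, the Policy Algorithm returns a policy $\pi$ and estimates satisfying*
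$$v_t(x)-\delta\le\hat v_t(x)\le v_t^\pi(x)\le v_t(x)\qquad\text{for all }t\text{ and }x\in X.$$
*The number of samples it uses is*
$$O\left(\frac{T^4\kappa^2\lambda\min\{W,T\lambda\}}{\delta^2}\;\min\left\{|X|L^2,\ \sqrt{\frac{T\kappa W}{\delta}}\,L^9\right\}\right).$$

**Proof.** Consider an accurate run. Lemmas 6 and 7 and backward induction give
$$\hat v_t\ge\underline v_t\ge v_t-106T\varepsilon=v_t-\delta.$$
Suppose $v_{t+1}^\pi\ge\hat v_{t+1}$, and let $(y,r)$ be the decision of $\pi$ at $x$. Joint concavity of $\hat g$ and the first claim of Lemma 6 give
$$v_t^\pi(x)\ge\hat g(y,r)\ge\Phi(y)=\Phi(x)\ge\hat v_t(x).$$

We next count samples per period. In Step 1 of Part I, the variable averaged in $\hat B$ is nonnegative and has range at most $2T\kappa\lambda$. Lemmas 1 and 3 and (2) then give $O(|X|n_*L^2)$ samples.

In Step 2, the sales surface costs $O(Kn_*L^9)$. The proof of Lemma 6 shows that $O(\sqrt TK)$ levels are evaluated. By (2), each costs $O(n_*L^2/T)$. Since $Tn_*=O(N_0)$, summing over periods gives the stated bound.

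Finally, the bounds on the numbers of cells, blocks and search points remain valid up to the first inaccurate mean. They bound the number of means computed by then by a deterministic quantity $e^{O(L)}$ that does not depend on $p_0$. Let $p_0$ be $p$ divided by this quantity. Each batch is drawn afresh, so a union bound shows that the run is accurate with probability at least $1-p$. Any run that exceeds the sample bound is stopped. □

## 7. A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose $T\ge2$, $\lambda\le W$, $\delta\le c_0T\kappa\lambda$ and $|X|\ge1/c_0$. If an algorithm uses at most $N$ samples and is $(\delta,1/2)$-PAC on every instance with $\bar r=W$ and $\kappa_d=1$, then*
$$N\ge c_1N_0\min\{|X|,K\}.$$
*This holds even if the profit functions are known and demand is nonincreasing in price.*

We hide many bits in each period's demand curve. A good policy must use many different prices, and at each it must respond correctly to the nearby bits. The last step is Fano's method (see Tsybakov 2009). Rare demands acting on inherited stock were used by Qin, Simchi-Levi and Zhu (2026) to bound the cost of value estimation.

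Rescale so that $W=\kappa=\bar r=1$, and hence $\delta=T/K^2$. Let $\Delta$ be the lattice spacing, with $\Delta=0$ for continuous inventory. We choose a small absolute constant $\gamma$, and then choose $c_0$ small in terms of $\gamma$. The letter $C$ denotes absolute constants independent of $\gamma$.

Let $h=\max\{\gamma^{-5/2}/K,\ \Delta/\gamma\}$, rounded up to a multiple of $\Delta$ on the lattice. Put
$$n=\lfloor T/2\rfloor,\quad m=\Big\lfloor\frac1{8h}\Big\rfloor,\quad\rho=\frac1{\gamma^5K^2h^2}\le1,\quad q=\min\Big\{1,\frac1{T\lambda}\Big\},\quad\alpha=\frac{\gamma^2}{qT}.$$
Then $\gamma^2\lambda\le\alpha\le\gamma^2$ and $m=\Omega(\min\{|X|,K\})$. Taking $c_0$ small makes $m$ as large as we need.

For each $t\le n$, draw independent fair bits $b_{t,j}$ for $-1\le j\le\lfloor1/h\rfloor+1$. Let $\beta_t$ interpolate the values $\beta_t(jh)=b_{t,j}-b_{t,j-1}$ linearly, and set
$$\bar a(r)=1-\frac r4-\frac{r^2}8,\qquad a_t(r)=\bar a(r)+\frac h{16}\int_0^r\beta_t.$$
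We have $|\beta_t|\le1$ and $|\beta_t'|\le2/h$, and the integrals of $\beta_t$ over successive cells telescope. Thus on $[0,1]$,
$$0<a_t\le1,\qquad -1\le a_t'<0,\qquad -1\le a_t''<0,\qquad |a_t-\bar a|\le h^2/8.$$

Let $\chi_t$ be Bernoulli$(q)$. Independently, let $\zeta_t$ have density $30z^2(1-z)^2$ on $[0,1]$. For $t\le n$, define
$$D_t(r)=\chi_t\big(\rho\alpha a_t(r)+\gamma^2\lambda\zeta_t\big),\qquad f_t=-\frac{\gamma\rho}2\Big(1-\frac y2-r\Big)^2.$$
For $t>n$, let $D_t=0$ and $f_t=-y^2/2$.

For $t\le n$ we have $0\le D_t\le2\alpha\chi_t$, and this upper bound has mean $2\gamma^2/T$. The range of $D_t(r)$ is at most $2\alpha=2\gamma^2\lambda$ if $q<1$, and at most $\gamma^2\lambda$ if $q=1$. Assumptions 1 and 2 therefore hold.

**Lemma 8.** *For $t\le n+1$, the slope $s_t=-v_t'$ satisfies, almost everywhere,*
$$0\le s_t\le T,\qquad s_t\ge T/8\ \text{ on }[0.4,1],\qquad |s_t(x)-s_t(x')|\le T(|x-x'|+\Delta).$$

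Run the algorithm on this random instance. Then simulate its policy from each of the states $x^i=1-2ih$, $0\le i\le m$, using common fresh noise. On the lattice, round a demand $d$ to $d^\sharp=\Delta\lfloor d/\Delta+U_t\rfloor$, with a common uniform variable $U_t$. In the continuous case put $d^\sharp=d$.

Write $(y_t^i,r_t^i)$ for the simulated decisions. Let $e_t^i=|r_t^i-r_t^*(y_t^i)|$, where $r_t^*(y)$ maximizes $g_t(y,\cdot)$. Let $I_t$ be the indicator of $\sum_{s<t}(2\alpha\chi_s)^\sharp\le1/4$. When $I_t=1$, all simulated inventories through period $t$ are at least $1/2$. Let $\mathcal E_t$ be the event that

* **(a)** $I_t=1$, and the prices $r_t^0,\dots,r_t^m$ occupy at least $m/4$ of the cells $[jh,(j+1)h)$; and
* **(b)** at most $m/100$ indices have $e_t^i>\gamma^{3/2}h$.

Let $P$ be the joint law of the bits, the algorithm's run and the simulation.

**Lemma 9.** *If the algorithm is $(\delta,1/2)$-PAC, then $\sum_{t\le n}P(\mathcal E_t)\ge n/4$.*

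**Lemma 10.** *Let $N_t$ be the number of queries to period $t\le n$. There is a law $Q_t$ such that*
$$\mathrm{KL}(P\|Q_t)\le\frac{C\,E_PN_t}{\gamma^{10}K^4\psi(T\lambda)},\qquad Q_t(\mathcal E_t)\le e^{-m/400}.$$

**Proof of Theorem 3.** By data processing,
$$\mathrm{KL}(P\|Q_t)\ge P(\mathcal E_t)\log\frac1{Q_t(\mathcal E_t)}-\log2.$$
Summing over $t\le n$ and applying Lemmas 9 and 10 gives
$$\frac{CN}{\gamma^{10}K^4\psi(T\lambda)}\ge\frac{nm}{1600}-n\log2\ge\frac{nm}{3200}.$$
Now use $n\ge T/3$ and $TK^4\psi(T\lambda)=N_0$. □

## 8. Conclusion

The sample complexity of black-box joint pricing and inventory control is $\tilde\Theta(N_0\min\{|X|,K\})$. Ignoring logarithms, this is (1) multiplied by
$$\min\Big\{1,\frac W{T\lambda}\Big\}\cdot\min\Big\{1,\frac K{|X|}\Big\}.$$
The first saving comes from measuring sales errors in relative terms. The second comes from sharing demand observations among inventory levels. Theorem 3 shows that no further polynomial saving is possible in the worst case.

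We have not optimized the powers of $L$, and the lower bound is for fixed confidence. We have also not treated order capacities or minimum order quantities, under which the value function need not be monotone.

## Appendix. Technical Proofs

**Proof of Lemma 1.** The variance of $Z$ is at most $A\,EZ$. For $s$ samples, Bernstein's inequality bounds the failure probability by $2\exp(-s\eta^2\omega/(3A))$. Hoeffding's inequality bounds it by $2\exp(-2s\eta^2\omega^2/A^2)$. Use the first bound if $A\ge\omega$ and the second otherwise. □

**Proof of Lemma 2.** Estimated and true defects differ by at most $2u$, which proves the first claim. By (C1), the defects of the $2^k$ cells at depth $k$ sum to at most $2^{-k-1}A$. The second claim follows by taking $b=A/(2u)$ in
$$\sum_{k\ge0}\min\{2^k,b2^{-k}\}\le4\sqrt b.\qquad\square\tag{5}$$

**Proof of Lemma 3.** There are $O(k_0)$ initial points, and each round adds at most two. Throughout the search, every cell lies in a base cell, and adjacent cells differ in length by a factor of at most two. The best estimate never decreases.

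Suppose $r$ is discarded in a round whose best point is $c$. By symmetry, assume that $r$ lies in a cell $[a,b]$ with $b<c$. Then $c-b\ge(b-a)/2$ and $F(b)-F(c)\le e(b)$. Concavity gives
$$F(r)\le F(b)+2e(b)\le\underline F(c)+3e(b)\le\underline F(\hat r)+6e(r).$$

Otherwise $r$ lies in a final cell of length at most $2^{-k_0}\bar r/4$. Since $|R|\ge\bar r/2$, (C3) shows that one endpoint $b$ of this cell has $F(b)\ge F(r)-\varepsilon$. Hence $\underline F(\hat r)\ge F(r)-2e(r)-\varepsilon$. □

**Proof of Lemma 4.** The numbers $\beta_z$ come from one batch, so they are nondecreasing in $z$. Each $A_z$ is nonnegative and concave on $3J$. By (C2), for $r\in J$,
$$\tfrac14(A_z(r)+\omega)\le\beta_z\le3(A_z(r)+\omega),\qquad |A_z'(r)|\le4\beta_z/|J|.$$
Since $G_z\le A_z$, each estimate in Step 2 is within $u_z$ of its target.

*Size of the partitions.* On a cell bisected for $z$, concavity of $A_{z'}$ gives
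$$\operatorname{def}(A_z)=\operatorname{def}(G_z)+\operatorname{def}(A_{z'})>u_z.$$
By Lemma 2, there are at most $6\eta^{-1/2}$ such cells. Every $z$ reaches $0$ in at most $H$ parent steps, so $|\mathcal P_z|\le1+6H\eta^{-1/2}$.

*Error.* Final cells satisfy $\operatorname{def}(G_z)\le5u_z$. The partitions are nested along the chain of parents. Induction along this chain and (C1) show that both $A_z$ and $A_{z'}$ have defect at most $5Hu_z$ on every cell of $\mathcal P_z$.

Each of these two functions thus exceeds its chord by an amount in $[0,10Hu_z]$. Adding the sampling error gives $|\hat G_z-G_z|\le11Hu_z$. Summing along the chain,
$$|\hat A_z-A_z|\le11H^2u_z\le33H^2\eta(A_z+\omega)=\tfrac\alpha2(A_z+\omega).$$
Rounding $\tau$ down to $\mathcal Z$ lowers $A_\tau$ by at most $\Lambda2^{-H}\le\alpha\omega/2$. This proves the error bound.

*Samples.* By Lemma 1, one estimate of $G_z$ costs $O(\eta^{-2}L(z-z')/\omega)$ samples. Rounding this number up is harmless, because $(z-z')/\omega\ge\alpha/4$. For each $1\le k\le H$, exactly $2^{k-1}$ points have $z-z'=\Lambda2^{-k}$. Hence $\sum_z(z-z')=H\Lambda/2$.

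Step 2 therefore uses $O(H^2\eta^{-5/2}L\Lambda/\omega)$ samples, which is the stated bound. Step 1 uses only $O(L\Lambda/\omega)$. □

**Proof of Lemma 5.** Only countably many prices can be queried in Step 1. At each of them, any two draws differ by at most $\lambda$ almost surely, and so do a draw and its mean.

On a block, almost every demand curve therefore has defect at most $5\lambda$ on $3J$. At the endpoints of $3J$ it lies between $\ell_J$ and $\ell_J+2\lambda$. Concavity and (C1) give $0\le D-\ell_J\le12\lambda$.

Let $\bar D(r)=ED(r)$. A bisected cell has $\operatorname{def}(\bar D,3J)>\lambda$. Nonnegativity and concavity give $\bar D\le2m_I$ on $3I$, and hence $|\bar D'|\le4m_I/|I|$ on $2I$.

At depth $k\ge1$, the tripled cells lie in $2I$, and their interiors cover each point at most three times. By (C1), their defects sum to at most $18\cdot2^{-k}m_I$. Inequality (5) bounds the number of bisections by $1+4\sqrt{18m_I/\lambda}$. □

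**Proof of Theorem 1.** Fix a block $J$ and $r\in J$. For either choice of parameters in Step 3, Lemma 4 gives $|\hat A-A|\le\theta(A+w_J)$. For the second choice, this follows from $\alpha(A+\Lambda)\le2\alpha\Lambda\le\theta w_J$.

If $\tau\le\ell_J(r)$, then $M(r,\tau)=\tau$. Otherwise $M(r,\tau)=\ell_J(r)+A_{\tau-\ell_J(r)}(r)$. Since $w_J\le w+\ell_J(r)$, we obtain $|\hat M-M|\le\theta(M+w)$. The inequalities for $\underline M$ follow.

Every call has $H=O(L)$. With $x_J=w_J/\lambda$, the call on block $J$ costs
$$O\Big(L^8\big(1+\theta^{-5/2}\min\{x_J^{-1},x_J^{-5/2}\}\big)\Big).$$
Fix a base cell $I$, and let $x\ge w/\lambda$ be the smallest $x_J$ among its blocks. By (C2) and Lemma 5, $\ell_J\ge m_I/2-12\lambda$ on each block. Thus $m_I/\lambda\le2x+24$. Also $m_I\le W$. The number of blocks in $I$ is therefore both $O(1+\sqrt x)$ and $O(\sqrt{W/\lambda})$.

Since
$$(1+\sqrt x)\min\{x^{-1},x^{-5/2}\}\le2\psi(1/x)\le2\psi(\lambda/w),$$
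the base cell costs $O(L^8(\sqrt{W/\lambda}+\theta^{-1/2}n_*))$ samples, including those of Step 1. By (2), this is $O(Kn_*L^8)$. There are $O(L)$ base cells. □

**Proof of Lemma 6.** Consider Step 1 of Part I. The estimates lie in $[\hat g-e,\hat g]$, where $e=2\theta B+3\varepsilon$. By (C2), $e$ meets the requirement of the Price Search Subroutine. The oscillation of $\hat g(y,\cdot)$ is at most $\Gamma$. Thus $V_y\le\hat g(y,r_y)$, and Lemma 3 gives
$$\Phi(y)\ge V_y\ge\hat g(y,r)-12\theta B(y,r)-19\varepsilon\qquad(r\in R).$$

Now consider Step 2. The expected leftover stock
$$S(r,\tau)=E(\tau-D(r))_+=\tau_+-M(r,\tau_+)$$
is jointly convex. By Theorem 1 and the definition of $\bar S$,
$$S\le\bar S\le S+2\theta\big(M(r,\tau_+)+w\big),\qquad0\le\bar S\le2W.$$
The second bound and convexity make $\bar S$ $2$-Lipschitz in $\tau$ on $[-W,W]$. Consequently $\underline g$ is jointly concave, is $5T\kappa$-Lipschitz in $y$, and has oscillation at most $\Gamma$ in $r$. Moreover,
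$$\hat g-2\theta B-4\varepsilon\le\underline g\le\hat g.$$
In particular, $V_y\le\hat g(y,r_y)$.

Let $U(y)=\sup_{r\in R}\underline g(y,r)$ on $X$, interpolated to $[0,W]$. It is concave and $5T\kappa$-Lipschitz. Lemma 3 with $e=\varepsilon$ places every estimate used by the refinement in $[U-7\varepsilon,U]$.

By Lemma 2, the refinement evaluates $O(\sqrt{T\kappa W/\varepsilon})=O(\sqrt TK)$ levels and leaves defects of at most $35\varepsilon$. The function $\Phi$ dominates the interpolated estimates, so (C1) gives $\Phi\ge U-77\varepsilon$.

In both cases we have shown that
$$\Phi(y)\ge\hat g(y,r)-12\theta B(y,r)-81\varepsilon\qquad(y\in X,\ r\in R).$$
The function $\hat g-12\theta B$ is concave in $r$ on $[0,\bar r]$ and has oscillation at most $\Gamma$. By (C3), moving $r$ to the nearest point of $R$ loses at most $\varepsilon$. This is (4). □

**Proof of Lemma 8.** The first claim holds for every instance with $\kappa=1$. Let $\nu=\Delta$ on the lattice, and let $\nu\in(0,\gamma]$ be arbitrary otherwise. Write $T'=T-n\ge T/2$, so that $v_{n+1}(x)=-T'x^2/2$ on $X$.

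Put $d_t(x)=(v_t(x-\nu)-v_t(x))/\nu$. We claim that
$$d_t(x)\ge T'(x-\nu)-2\gamma(n+1-t)\qquad(x\le1).$$
On the lattice it suffices to check multiples of $\Delta$, since both sides are affine between them. The claim is clear if $x\le\nu$ or $t=n+1$.

Otherwise let $(y,r)$ be optimal at $x$. The decision $(y-\nu,r)$ is feasible at $x-\nu$, so
$$d_t(x)\ge-\gamma+Ed_{t+1}(y-D_t(r)).$$
Since $y\ge x$ and $T'ED_t(r)\le2\gamma^2\le\gamma$, the claim follows by induction. For $x\ge0.4$ and small $\gamma$, concavity now gives $s_t(x)\ge d_t(x)\ge T/8$. In particular, $y_t^*\le0.4$.

Next we claim that
$$2v_t(x)-v_t(x-\nu)-v_t(x+\nu)\le(T-t+1)\nu^2\qquad(x\le1-\nu).$$
Again multiples of $\Delta$ suffice on the lattice, and the case $t=n+1$ is immediate. For $t\le n$, take $y=\max\{x,y_t^*\}\le1-\nu$ and $r=r_t^*(y)$.

The formula for $g_t(y',r)$ makes sense for $y'<0$, where it is at most $g_t(0,r)$. Hence $v_t(x\pm\nu)\ge g_t(y\pm\nu,r)$ in all cases. The second difference is thus at most $\gamma\rho\nu^2/4+(T-t)\nu^2$, which proves the claim.

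On the lattice, adjacent slopes therefore differ by at most $T\Delta$. In the continuous case, let $\nu\to0$. Either way we obtain the last assertion. □

**The first-order condition.** The remaining proofs use the continuous function
$$\sigma_t(x)=E\,s_{t+1}(x-\gamma^2\lambda\zeta_t)/T.$$
It depends only on the bits of periods after $t$. By Lemma 8, $0\le\sigma_t\le1$, $\sigma_t\ge1/8$ on $[0.45,1]$, and $|\sigma_t(x)-\sigma_t(x')|\le|x-x'|+\gamma h$.

Put $u_t(y,r)=\sigma_t(y-\rho\alpha a_t(r))\,a_t'(r)$. Then $-1\le u_t\le0$ and
$$|u_t(y,r)-u_t(y',r')|\le|y-y'|+2|r-r'|+\gamma h.\tag{6}$$
Since $qT\alpha=\gamma^2$,
$$\partial_rg_t(y,r)=\gamma\rho\big[1-y/2-r+\gamma u_t(y,r)\big].$$
This derivative is positive at $r=0$ and nonpositive at $r=1$, so it vanishes at $r_t^*(y)$. By (6), every decision $(y,r)$ satisfies
$$\big|r-1+y/2-\gamma u_t(y,r)\big|\le2|r-r_t^*(y)|+\gamma^2h.\tag{7}$$

**Proof of Lemma 9.** Condition on the bits and on a returned policy that is $\delta$-optimal from every state. This happens with probability at least $1/2$, so it suffices to show that, conditionally, $\sum_{t\le n}P(\mathcal E_t^c)\le n/2$.

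For any nonanticipating policy, the loss from $x^i$ is the expected sum of the nonnegative terms $v_t(x_t^i)-g_t(y_t^i,r_t^i)$. Let $o_t^i$ be the order quantity. For $t\le n$, the function $g_t(y,\cdot)$ is $\gamma\rho$-strongly concave. Together with Lemma 8, this shows that the term for period $t$ is at least
$$\frac T8I_to_t^i+\frac{\gamma\rho}2(e_t^i)^2.$$
Since $\delta=T\gamma^5\rho h^2$, the Cauchy–Schwarz inequality gives
$$\sum_{t\le n}E[I_to_t^i]\le8\gamma^5h^2,\qquad\sum_{t\le n}Ee_t^i\le T\gamma^2h.\tag{8}$$

Fix $i\ge1$, and write $Y_t=y_t^{i-1}-y_t^i$ and $Z_t^i=r_t^i-r_t^{i-1}$. Subtract (7) for the two trajectories and apply (6). For small $\gamma$,
$$|Z_t^i-h|\le C\big(e_t^{i-1}+e_t^i+|Y_t-2h|+\gamma h\big).\tag{9}$$

The two trajectories start $2h$ apart, and their gap changes only through orders and differences in demand. Given the past, the expected absolute difference of their rounded demands is at most $q\rho\alpha|Z_t^i|\le\gamma^2|Z_t^i|/T$.

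Let $\mathcal Y=\max_{t\le n}E[I_t|Y_t-2h|]$. Because $I_t$ is nonincreasing in $t$, (8) and (9) give
$$\mathcal Y\le16\gamma^5h^2+\frac{\gamma^2}T\sum_{t\le n}E\big[I_t|Z_t^i|\big]\le C\gamma^2h+C\gamma^2\mathcal Y.$$
Hence $\mathcal Y\le C\gamma^2h$. Substituting into (9),
$$\sum_{t\le n}E\big[I_t|Z_t^i-h|\big]\le C\gamma Th.\tag{10}$$

Suppose that $\sum_{i=1}^m|Z_t^i-h|\le mh/4$. Then $r_t^m-r_t^0\ge3mh/4$. The intervals $[r_t^i,r_t^i+h]$ cover $[r_t^0,r_t^m]$, except for a set of length at most $\sum_i(Z_t^i-h)_+\le mh/4$. Their union thus has length at least $mh/2$. Prices in one cell contribute at most $2h$ to this length, so at least $m/4$ cells are occupied.

We now apply Markov's inequality three times. First, $P(I_t=0)\le4\gamma^2$. By (10), the probabilities that (a) fails then sum to at most $4\gamma^2n+C\gamma T$. By (8), the probabilities that (b) fails sum to at most $200\gamma^{1/2}T$. Since $T\le3n$, the total is at most $n/2$ for small $\gamma$. □

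**Proof of Lemma 10.** A nonzero demand at price $r$ has the form $\rho\alpha\bar a(r)+\gamma^2\lambda(\zeta_t+\eta')$, where
$$|\eta'|\le\eta:=\frac{\rho h^2}{8qT\lambda}=\frac1{8\gamma^5K^2\min\{1,T\lambda\}}.$$
Since $K^{-2}\le c_0\lambda$, we have $\eta\le1$ for small $c_0$.

Let $k$ be the density of $\zeta_t$, and put $\tilde k=k+\eta^2$ on $[-1,2]$. Define $Q_t$ by changing only the answers to period-$t$ queries: replace $\zeta_t+\eta'$ by a draw from the density $\tilde k/(1+3\eta^2)$. The algorithm may be extended arbitrarily, within its budget, to answers that are impossible under $P$.

The function $\sqrt k$ is $6$-Lipschitz on $\mathbb R$. Therefore $|k(z-\eta')-\tilde k(z)|\le49\eta\sqrt{\tilde k(z)}$, and
$$\int\frac{k(z-\eta')^2}{\tilde k(z)}\,dz=\int\frac{(k(z-\eta')-\tilde k(z))^2}{\tilde k(z)}\,dz+1-3\eta^2\le1+C\eta^2.$$
The chi-square divergence from the normalized reference density is thus at most $C\eta^2$. One query consequently contributes at most $Cq\eta^2$ to the KL divergence. Observed profits carry no information about the bits. Since $qT^2\lambda^2=\psi(T\lambda)$, the chain rule proves the first claim.

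Under $Q_t$, condition on everything except the period-$t$ bits. These bits remain independent and fair, while $I_t$, $\sigma_t$ and all pairs $(y_t^i,r_t^i)$ are fixed. Assume that (a) holds. Choose $m'\ge m/12$ trajectories whose prices lie in distinct cells with indices congruent modulo $3$.

Consider one of them, with decision $(y,r)$ and price in cell $j$. The number $\bar\sigma=\sigma_t(y-\rho\alpha\bar a(r))\ge1/8$ is fixed. It differs from $\sigma_t(y-\rho\alpha a_t(r))$ by at most $2\gamma h$. If $e_t^i\le\gamma^{3/2}h$, then (7) implies
$$\Big|r-1+\frac y2-\gamma\bar\sigma\bar a'(r)-\frac{\gamma\bar\sigma h}{16}\beta_t(r)\Big|\le5\gamma^{3/2}h.$$
Thus $\beta_t(r)$ must lie in a fixed interval of length at most $1280\gamma^{1/2}<1$.

The value $\beta_t(r)$ depends only on $b_{t,j-1},b_{t,j},b_{t,j+1}$. Changing $(b_{t,j-1},b_{t,j+1})$ from $(1,0)$ to $(0,1)$ raises it by exactly $1$. It therefore misses the fixed interval with probability at least $1/4$.

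The chosen cells use disjoint triples of bits, so these misses are independent. Condition (b) allows at most $m/100\le0.12\,m'$ misses. By Hoeffding's inequality, this has probability at most $\exp(-2(0.13)^2m')\le e^{-m/400}$. □

## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2011. Stochastic convex optimization with bandit feedback. arXiv:1107.1744.

Azar, M. G., R. Munos, H. J. Kappen. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Carpentier, A., C. Rouyer, A. Tsybakov, A. Akhavan. 2026. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Chen, B., X. Chao, H.-S. Ahn. 2019. Coordinating pricing and inventory replenishment with nonparametric demand learning. *Operations Research* 67.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research* 44(2) 668–692.

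Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.

Halman, N. 2020. Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs. *INFORMS Journal on Computing* 32.

Heinrich, S. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179. Springer.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32.

Qin, H., D. Simchi-Levi, L. Wang. 2022. Data-driven approximation schemes for joint pricing and inventory control models. *Management Science* 68(9) 6591–6609.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

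Simchowitz, M., K. Jamieson, J. W. Suchow, T. L. Griffiths. 2018. Adaptive sampling for convex regression. arXiv:1808.04523.

Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Manuscript, School of ORIE, Cornell University.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Xie, Y., W. Ma, L. Xin. 2024. VC theory for inventory policies. arXiv:2404.11509.

Zhang, M., Y. Wang, H. Luo. 2026. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.
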